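# How Much Error Averaging Survives in Clipped Advantage Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage Learning (AL) averages estimation errors: zero-mean errors of size $\sigma$ cost about $\sigma\sqrt{1-\alpha}$, where $\alpha$ is the scaling parameter. Clipped AL drops the advantage term once an action gap exceeds a threshold $\theta$, and it has been analyzed only without errors. We determine how much of the averaging survives. Up to logarithmic factors, clipping is harmless while $1-\alpha$ exceeds $\sigma/\theta$. Past this point the worst-case $\ell_\infty$ loss returns to order $\sigma$, and the worst-case loss from a fixed state has the floor
$$\sigma\,(\sigma/\theta)^p,\qquad p=\min\Big\{1,\ \frac{\log(1/\gamma)}{\log|\mathcal A|}\Big\}.$$
Our upper and lower bounds match in the exponent for every discount factor $\gamma$ and every number of actions. When $\gamma^2|\mathcal A|>1$, raising $\alpha$ too far increases even the fixed-state loss by a polynomial factor.

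## 1 Introduction

Regularization is a standard way to protect value-based reinforcement learning (RL) against estimation errors. Advantage Learning (AL) (Bellemare et al. 2016) subtracts a fraction $\alpha$ of the current action gap from each Bellman target. This enlarges the gaps. It also makes each gap a running sum of past evidence, in which independent errors cancel (Kozuno, Uchibe, and Doya 2017).

The same memory makes AL slow to reverse an early mistake. Zhang, Gan, and Tan (2022) therefore proposed clipped AL, which removes the advantage term whenever the gap is already large. They support its robustness by proving that its limiting gap lies between those of value iteration and AL.

That argument concerns exact updates, and it leaves open whether clipped AL still averages errors. One might expect so, since the clip touches only actions that are far from greedy. However, removing the advantage term erases all the evidence against such an action. Its gap returns to the unamplified value, and one unlucky sample can then make it greedy. These mistakes are rare at any one state, but each briefly raises that state's estimated value. Greedy choices upstream can therefore steer the agent toward whichever state is currently mistaken.

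We determine the cost of this effect. We first construct a tree on which, under i.i.d. reward noise, clipped AL is wrong with constant probability while AL is almost never wrong. We then prove an upper bound with the same exponent for all finite MDPs. The operator is discontinuous and is not monotone, so the upper bound needs a new argument, which bounds sums of value errors by induction over time scales.

## 2 Related Work

Error averaging is well understood for unclipped operators. Azar, Gómez, and Kappen (2012) proved it for dynamic policy programming. Kozuno, Uchibe, and Doya (2017, 2019) bounded the loss of AL and its soft variants by moving averages of the errors, and Gan, Zhang, and Tan (2022) did so for a smoothed AL. Vieillard et al. (2020) obtained such bounds for KL-regularized value iteration, which Kozuno et al. (2022) showed to be nearly minimax optimal with a generative model. These analyses unroll a recursion that is linear in the advantage term, and clipping breaks that linearity.

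Less is known for modified advantage terms. Theorem 1 of Zhang, Gan, and Tan (2022) bounds the loss of exact AL through the gaps of the optimal action along the iteration. Iwaki (2025) extended it to advantage terms bounded by nondecreasing functions, such as the clip in Munchausen RL (Vieillard, Pietquin, and Geist 2020). Both analyses omit estimation errors, and the resetting clip studied here is not monotone. To our knowledge, neither a loss floor nor an averaging guarantee was known for it.

We borrow three ideas. The change of variables in Lemma 1 is that of Azar et al. and Kozuno et al. Our tree is related to examples of maximization bias (van Hasselt 2010). The lower estimate in Lemma 3 is a multi-step version of the observation of Bellemare et al. that following the previously greedy action makes the values almost monotone.

## 3 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $m=|\mathcal A|\ge2$ and $\gamma\in(0,1)$.

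### 3.1 Bellman Operator

For a table $Q$, let $V(s)=\max_aQ(s,a)$ and $\mathcal TQ=r+\gamma PV$. The fixed point of $\mathcal T$ is $Q^*$, and $g(s,a)=V^*(s)-Q^*(s,a)$ is the true action gap. A deterministic policy $\pi$ with transition matrix $P_\pi$ has loss
$$V^*-V^\pi=\sum_{h\ge0}\gamma^hP_\pi^h\,g_\pi,\qquad g_\pi(s)=g(s,\pi(s)).\tag{1}$$

### 3.2 Clipped Advantage Learning

Fix $\alpha\in[0,1]$, a clipping ratio $c\in(0,1)$ and a number $Q_l<\min_sV^*(s)$. Write $x_k(s,a)=V_k(s)-Q_k(s,a)$. Clipped AL with errors $\epsilon_k$ is the iteration
$$Q_{k+1}=\mathcal TQ_k-\phi_k+\epsilon_{k+1},\qquad \phi_k=\alpha x_k\,\mathbb I\big[x_k\le(1-c)(V_k-Q_l)\big].\tag{2}$$
Without errors, this is the operator in Eq. (5) of Zhang, Gan, and Tan (2022), except that we also allow $\alpha=1$. A pair is *clipped* at time $k$ if its indicator is zero. AL omits the indicator.

We evaluate the policy $\pi_k$ that is greedy for $Q_k$, with ties broken in a fixed order. Throughout,
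$$\theta=(1-c)\min_s\big(V^*(s)-Q_l\big),\qquad \rho=\frac\sigma\theta,\qquad p=\min\Big\{1,\frac{\log(1/\gamma)}{\log m}\Big\}.$$

**Definition 1 (martingale errors).** The errors are *martingale errors of size $\sigma$* if $\|\epsilon_k\|_\infty\le\sigma$ and each $\epsilon_k$ has mean zero given the past.

**Definition 2 (cancelling errors).** The errors are *$\sigma$-cancelling up to time $K$* if $\|\sum_{k=i+1}^j\epsilon_k\|_\infty\le\sigma\sqrt{j-i}$ for all $0\le i<j\le K$.

The first notion models fresh samples at each iteration. By Azuma's inequality it implies the second with high probability, after $\sigma$ is multiplied by a logarithmic factor.

## 4 Performance Loss of Clipped AL

The resets are already visible without errors.

**Proposition 1.** *Let $\alpha<1$ and $\epsilon_k\equiv0$. Then $\liminf_kx_k(s,a)$ equals either $g(s,a)$ or $g(s,a)/(1-\alpha)$. If $g(s,a)>(1-\alpha)(1-c)(V^*(s)-Q_l)$, the pair is clipped infinitely often and the first value occurs.*

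*Proof.* Theorem 1 of Bellemare et al. (2016) gives $V_k\to V^*$ for any operator lying between $\mathcal TQ-\alpha(V-Q)$ and $\mathcal TQ$. Hence $x_{k+1}=g+\phi_k+o(1)$. If the pair is clipped infinitely often, the lower limit is $g$. Otherwise $x_k\to g/(1-\alpha)$, and this limit cannot exceed the limiting threshold. ∎

The limiting gap of clipped AL is therefore always one of the two endpoints in Theorem 2 of Zhang, Gan, and Tan (2022). The next result shows what the resets cost under noise (proof in Appendix A.1).

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$ be an integer, $\rho\le1/4$ and $1-\alpha\le\rho/(16d)$. Then there are an MDP $\mathcal M_d$ with deterministic transitions and at most $2m^d$ states, a state $s_{\rm root}$, an initial table with $V_0=V^*$, and two error processes such that, for every $k\ge C_0(d/\rho)^7$:*

1. *Under the first process, which consists of martingale errors of size $\sigma$,*
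$$\Pr\Big[(V^*-V^{\pi_k})(s_{\rm root})=\frac{\gamma^d\sigma}{8d}\Big]\ \ge\ \frac1{C_0}\min\Big\{1,\frac{m^d\rho}{d^2}\Big\}.$$
2. *Under the second, which is i.i.d. symmetric reward noise bounded by $\sigma$, the same holds with $m^dk^2e^{-1/(16d\rho)}$ subtracted from the right side.*
3. *Under either process, AL with the same $\alpha$ has an optimal greedy policy at time $k$ with probability at least $1-m^de^{-1/(16d\rho)}$.*

**Noisy-Leaf Tree.** The MDP $\mathcal M_d$ is a complete $m$-ary tree of depth $d$. Actions at an internal node lead to its children, and all actions at a leaf lead to an absorbing state. Put $v=Q_l+\theta/(1-c)$ and $\delta=\sigma/(8d)$. Every reward is $(1-\gamma)v$, except that one *risky* action at each leaf pays $\delta$ less. The other leaf actions are *safe*. Thus $V^*\equiv v$, and we take $Q_0\equiv v$.

Only risky actions have errors. Independently over leaves and times, let $\xi_k$ equal $\pm\sigma$ with probability $\frac1{4d}$ each and $\pm\delta$ with probability $\frac12-\frac1{4d}$ each. The i.i.d. errors are $\epsilon_k=\xi_k$. The martingale errors are $\epsilon_k=\xi_k\,\mathbb I[D_{k-1}\le\theta/4]$, where $D_k=Q_k(\text{risky})-Q_k(\text{safe})$.

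Up to factors of $d$, each leaf is mistaken for a fraction $\rho$ of the time. Once $m^d\approx1/\rho$, some leaf is usually mistaken and the greedy path tends to find it. The discount on reaching that leaf is $\gamma^d\approx\rho^{\log(1/\gamma)/\log m}$, which explains the exponent $p$.

## 5 Error Averaging with Clipping

### 5.1 Performance Loss Bound

We now show that no MDP has a worse exponent than the tree (proof in Appendix A.2). From here on, $C$ denotes constants that depend only on $\gamma$ and $m$.

**Theorem 2.** *Let the errors be $\sigma$-cancelling up to time $K$, with $\sigma\le\theta$. Let $B$ be an upper bound on $\|V_0-V^*\|_\infty$, $\|V^*-Q_l\|_\infty$ and $\|g\|_\infty$, and put $\ell=1+\ln(B/\sigma)$.*

1. *For $C\ell(B/\sigma)^2\le k\le K$ we have $\|V^*-V^{\pi_k}\|_\infty\le C\ell^2\sigma$. If also $1-\alpha\ge C\ell^2\rho$, then*
$$\|V^*-V^{\pi_k}\|_\infty\le C\sigma\sqrt{1-\alpha}.$$
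2. *If $K\ge(B/\sigma)^4$, then for every $\alpha\in[0,1]$ and every state $s$,*
$$\frac1K\sum_{k=1}^K(V^*-V^{\pi_k})(s)\le C\ell^7\sigma\big(\sqrt{1-\alpha}+\rho^p\big).$$

The theorem is deterministic and does not involve the number of states.

Its proof rests on the fact that a greedy action needs a long time to fall behind by $\theta$. A short time window therefore splits into essentially $m$ pieces, on each of which one action accumulates its errors without a reset. This splitting inflates a bound of the form $n^{1-b}$ by $m^b$, while discounting shrinks it by $\gamma$. Such a bound is thus preserved when $\gamma m^b<1$.

### 5.2 Balance between Averaging and Clipping

Fix $\gamma,m,c,\theta$ and let $\rho\to0$. Consider all instances with at most $\rho^{-2}$ states, for which $B=\theta/\rho$ is a valid bound, and with martingale errors of size $\sigma=\rho\theta$. Taking suprema over these instances and over $s$, define
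$$\mathcal L_K=\sup\frac1K\sum_{k=1}^K\mathbb E\,(V^*-V^{\pi_k})(s),\qquad \mathcal L_K^\infty=\sup\frac1K\sum_{k=1}^K\mathbb E\,\|V^*-V^{\pi_k}\|_\infty .$$
The following result determines both (proof in Appendix A.3).

**Corollary 1.** *Let $1-\alpha=\rho^\lambda$, where $\lambda\in(0,\infty]$ is fixed and $\lambda\ne1$. Uniformly over $K\ge\rho^{-9}$:*

| | $\mathcal L_K$ | $\mathcal L_K^\infty$ |
|---|---|---|
| $\lambda<1$ | $\sigma\rho^{\lambda/2+o(1)}$ | $\sigma\rho^{\lambda/2+o(1)}$ |
| $\lambda>1$ | $\sigma\rho^{\min\{\lambda/2,\,p\}+o(1)}$ | $\sigma\rho^{o(1)}$ |

In the $\ell_\infty$ norm, every polynomial gain from averaging disappears as $\lambda$ crosses 1. At a fixed state the outcome depends on $\gamma^2m$.

If $\gamma^2m\le1$, then $p\ge1/2$, and the loss decreases with $\alpha$ until it reaches its floor. If $\gamma^2m>1$, the loss jumps up from $\sigma\rho^{1/2}$ to $\sigma\rho^p$. The best exponent is then obtained by keeping $1-\alpha$ a polylogarithmic factor above $\sigma/\theta$. This second case includes every $\gamma>1/\sqrt2$. For $\gamma=0.99$ and 18 actions, $p\approx0.0035$.

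## 6 Conclusion

Clipped AL keeps the error averaging of AL as long as its memory $1/(1-\alpha)$ is shorter than $\theta/\sigma$, up to logarithms. With a longer memory, resets create a loss floor whose exact exponent is $\min\{1,\log(1/\gamma)/\log|\mathcal A|\}$.

These are worst-case results for synchronous tabular updates, so they do not contradict the reported benchmark gains of clipped AL. We have not determined the sharp logarithmic and horizon factors, or the behavior at $\lambda=1$. It would also be interesting to know whether the floor is lower when every action carries noise of the same size.

# A Theorem Proof

## A.1 Proof of Theorem 1

Constants in this subsection are absolute. We begin with the martingale errors. At each leaf define the chain
$$D_0=0,\qquad D_{k+1}=\alpha D_k\,\mathbb I[D_k\ge-\theta]-\delta+\xi_{k+1}\,\mathbb I[D_k\le\theta/4].\tag{3}$$
These chains are independent. Since $\sigma\le\theta/4$, they stay in $[-3\theta/2,\theta/2]$.

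At a leaf, put $W_k(\text{risky})=D_k$ and $W_k(\text{safe})=0$. At an internal node $s$, put $W_k(s,a)=\gamma U_{k-1}(s_a)$, where $s_a$ is the child reached by $a$. At every node, $U_k=\max_aW_k$ and $U_{-1}=0$.

**Lemma 1.** *At every node of the tree, $Q_k=v+W_k-\alpha U_{k-1}$. In particular, (3) describes $Q_k(\text{risky})-Q_k(\text{safe})$.*

*Proof.* The absorbing state keeps the value $v$, and the claim holds for $k=0$. Suppose it holds at $k$. Then $V_k=v+U_k-\alpha U_{k-1}$ and $x_k=U_k-W_k$.

Since $0\le U\le\theta/2$, every threshold $(1-c)(V_k-Q_l)$ is at least $\theta/2$. So only a risky action with $D_k<-\theta/2$ can be clipped. In that case $D_{k-1}\le0$, because $D_{k-1}>0$ would give $D_k\ge-\delta-\sigma\ge-\theta/2$. Hence $U_k=U_{k-1}=0$ at that leaf, and its threshold is exactly $\theta$. A risky action is therefore clipped exactly when $D_k<-\theta$.

For an internal pair, (2) now gives
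$$Q_{k+1}-v=\gamma\big(U_k(s_a)-\alpha U_{k-1}(s_a)\big)-\alpha\big(U_k(s)-\gamma U_{k-1}(s_a)\big)=W_{k+1}-\alpha U_k(s).$$
For a safe action it gives $-\alpha U_k$. For a risky action it gives $D_{k+1}-\alpha U_k$, where in the clipped case we use $U_k=0$. ∎

*Proof of Theorem 1.*

**Frequency of resets.** Fix a leaf. Call $t$ a *renewal* if $t=0$ or $D_t<-\theta$, and let $u_t$ be the probability that $t$ is one. The times between renewals are i.i.d., with some law $(q_n)_{n\ge1}$. Put $L=4\theta/\delta=32d/\rho$.

While $D_t\ge-\theta$, the conditional drift of the chain is at most $(1-\alpha)\theta-\delta\le-\delta/2$. By optional stopping, the expected time to fall below $-\theta$ from any point of $[-\theta,\theta/2]$ is at most $L$. So $[t,t+2L]$ contains a renewal with probability at least $1/2$, and
$$\max_{t\le j\le t+2L}u_j\ge\frac1{6L}.\tag{4}$$

We compare neighboring $u_t$ by the Mineka coupling (see Lindvall 1992). With probability at least $1/4$ we have $\xi_1=\delta$ and so $D_1=0$. Hence $q_{n+1}\ge q_n/4$. We can therefore couple two cycle lengths by giving mass $q_n/8$ to each of $(n,n+1)$ and $(n+1,n)$, and putting the remaining mass on the diagonal.

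With independent copies of this coupling, the difference of the two $n$-th renewal times is a lazy simple random walk that moves with probability $1/4$. It hits $+1$ within $n$ steps except with probability $C/\sqrt n$. After that we use equal cycle lengths. The $n$-th renewal exceeds $t$ with probability at most $nL/t$. Thus
$$|u_{t+1}-u_t|\le C/\sqrt n+nL/t .$$
For $t\ge L$, the choice $n=\lceil(t/L)^{2/3}\rceil$ bounds this by $C(L/t)^{1/3}$. Together with (4), we get $u_t\ge1/(12L)$ for all $t\ge CL^7$.

A renewal at time $k-d-1$ followed by $\xi_{k-d}=\sigma$ gives $D_{k-d}=\sigma-\delta$. This has probability at least $1/(48dL)$. By independence of the leaves,
$$\Pr\Big[\max_{\rm leaves}D_{k-d}\ge\sigma-\delta\Big]\ge\frac1C\min\Big\{1,\frac{m^d\rho}{d^2}\Big\}.\tag{5}$$

**The greedy path.** Let $s_d=s_{\rm root},s_{d-1},\dots,s_0$ be the path of $\pi_k$, indexed by height. Let $Y_h$ be the largest $D_{k-h}$ among the leaves below $s_h$.

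By Lemma 1, the policy at $s_h$ maximizes $W_k(s_h,a)$. This is $\gamma^h$ times the largest $D_{k-h}^+$ below the child reached by $a$. So $s_{h-1}$ is determined by the noise up to time $k-h$. If $Y_h>0$, the subtree of $s_{h-1}$ contains a leaf with $D_{k-h}=Y_h$, and we choose the first such leaf.

Given the past, the next variable $\xi$ at that leaf equals $-\sigma$ with probability $1/(4d)$. In every other case $Y_{h-1}\ge\alpha Y_h-2\delta$. Since $(1-\alpha)\sigma\le\delta$, this gives
$$\min\{Y_{h-1},\sigma\}\ge\min\{Y_h,\sigma\}-3\delta .$$
Conditionally on the event in (5), with probability at least $3/4$ this holds at all $d$ steps. Then every $Y_h$ is at least $\sigma-4d\delta>0$. In particular the risky action is greedy at $s_0$, and the loss at the root is $\gamma^d\delta$. This proves part 1.

**I.i.d. errors.** The two iterations agree until some $D_j$ exceeds $\theta/4$. This requires $\sum_{t=i+1}^j\alpha^{j-t}(\xi_t-\delta)>\theta/4$ for some leaf and some $i<j$. With $w=\sum_{h<j-i}\alpha^h$, Hoeffding's inequality bounds the probability of each such event by
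$$\exp\Big(-\frac{(\theta/4+\delta w)^2}{2\sigma^2w}\Big)\le\exp\Big(-\frac{\theta\delta}{2\sigma^2}\Big)=e^{-1/(16d\rho)}.$$
A union bound proves part 2.

**Unclipped AL.** Here $D_k=\sum_{t=1}^k\alpha^{k-t}(\epsilon_t-\delta)$. Let $w=\sum_{h<k}\alpha^h$. Applying $\alpha^h\ge1-h(1-\alpha)$ to the first $\lceil16d/\rho\rceil$ terms gives $w\ge8d/\rho$. By Azuma's inequality,
$$\Pr[D_k\ge0]\le e^{-\delta^2w/(2\sigma^2)}\le e^{-1/(16d\rho)}.$$
A union bound over the leaves proves part 3. ∎

## A.2 Proof of Theorem 2

**Notation.** All times lie in $[0,K]$. For a sequence $f$, write $f(i,j]=\sum_{k=i+1}^jf_k$. Let $e_k=V_k-V^*$. For a pair $(s,a)$, which we usually suppress, set
$$y_k=-g+\gamma Pe_{k-1}+\epsilon_k,\qquad z_k=e_k-\gamma Pe_{k-1}-\epsilon_k .$$
Then (2) reads
$$e_k-y_k=z_k+g=x_k-\phi_{k-1}.\tag{6}$$
Summing gives
$$e(i,j]-y(i,j]=z(i,j]+(j-i)g=x_j-\phi_i+\sum_{i<k<j}(x_k-\phi_k).\tag{7}$$
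Every term of the last sum is nonnegative.

Put
$$N=\lceil(B/\sigma)^2\rceil,\qquad b=\min\Big\{\frac12,\frac p{1+p/\ell}\Big\},\qquad\beta=1-b,\qquad\eta=1-\gamma m^b .$$
Then $p/(1+p)\le b\le p-p^2/(2\ell)$. Since $\gamma\le m^{-p}$, we have $\eta\ge1/(C\ell)$.

Let $\Lambda=C_1\ell\sigma/\eta$, where $C_1\ge1$ depends only on $\gamma$ and $m$ and is fixed in Lemma 3. Until then, no constant $C$ depends on $C_1$.

We repeatedly use the following fact.

$(*)$ Suppose $0\le M_i\le(1-\zeta)M_{i-1}+A$ for $i>i_0$, where $A\ge\sigma$ and $M_{i_0}\le CBN$. Then $M_i\le2A/\zeta$ for $i\ge i_0+C\ell/\zeta$.

**Crude bounds.** For a greedy action, (6) gives $\max_se_k\le\gamma\max_se_{k-1}+\sigma$. So $e_k\le CB$, and the indicator in (2) gives $\phi_k\le CB$. For an optimal action, (6) gives $\min_se_k\ge\gamma\min_se_{k-1}-CB$. Therefore
$$\|e_k\|_\infty\le CB,\qquad\|\phi_k\|_\infty\le CB.\tag{8}$$
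This uses only $\|\epsilon_k\|_\infty\le\sigma$.

Now let $n=j-i\in[N,2N]$, so that $B\le\sigma\sqrt n$. For an optimal action, (7) gives $e(i,j]\ge\gamma Pe(i-1,j-1]-C\sigma\sqrt n$. Applying $(*)$ to the largest negative part of $e(i,i+n]/\sqrt n$ over states, we get
$$e(i,i+n]\ge-C\sigma\sqrt n\qquad(N\le n\le2N,\ i\ge C\ell).\tag{9}$$

**Runs.** Fix a state. An interval $(i,j]$ is a *run of $a$* if $x_j(s,a)=0$ and $a$ is not clipped at any time strictly between $i$ and $j$.

Any interval $(i,j]$ is split into runs backward. Take the greedy action at $j$. Let $i'$ be its last clipping time strictly between $i$ and $j$, or $i'=i$ if there is none. Remove the run $(i',j]$ and continue with $(i,i']$.

Call $T$ *admissible* if $T=1$, or if $T\ge2$ is a power of two with
$$10(1-\alpha)T\Lambda\le\sigma,\qquad48m\Lambda T^\beta\le\eta\theta.\tag{10}$$
Every admissible $T$ is at most $N$, and if $T\ge2$ is admissible then so is $T/2$. We say that $H(T)$ *holds from $k_0$* if
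$$\|e(i,j]\|_\infty\le\Lambda(j-i)^\beta\qquad\text{whenever }i\ge k_0\text{ and }1\le j-i\le T.$$

**Lemma 2.** *Let $T\ge2$ be admissible and let $H(T/2)$ hold from $k_0$. Let $i>k_0$ and $n=j-i\le T$.*

*(a) If $x_i(s,a)=0$ and $a$ is clipped at $j$, then $gn>\theta/4$.*

*(b) If $(i,j]$ is a run of $a$, then $e(i,j]\le y(i,j]+\sigma n^\beta$ and $gn\le6\Lambda n^\beta$.*

*(c) The run lengths $n_1,n_2,\dots$ in the splitting of $(i,j]$ satisfy $\gamma\sum_ln_l^\beta\le(1-\eta/2)n^\beta$.*

*Proof.* Cutting an interval in two gives $\|e(i,j]\|_\infty\le2\Lambda n^\beta$, and the same holds after shifting back by one. Hence $|z(i,j]|\le5\Lambda n^\beta$. Also $\|e_k\|_\infty\le\Lambda\le\theta/2$ for $k>k_0$, so all thresholds are at least $\theta/2$.

(a) Here $\phi_i=0$. So (7) and (10) give $\theta/2<x_j\le gn+5\Lambda T^\beta\le gn+\theta/4$.

(b) For $i<k<j$, equation (7) on $(k,j]$ rearranges to
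$$x_k=-z(k,j]-(j-k)g+(1-\alpha)\sum_{k\le t<j}x_t .$$
Since $(1-\alpha)T\le1/10$, the largest such $x_k$ is at most $10\Lambda n^\beta$. The last sum in (7) is then at most $10(1-\alpha)T\Lambda n^\beta\le\sigma n^\beta$. Both claims follow from (7) with $x_j=0$.

(c) Consider first the earliest run of each action. There are at most $m$ of these, so by concavity they contribute at most $m^bn^\beta$ to $\sum_ln_l^\beta$.

Every later run of an action $a$ starts at a time when $a$ is clipped, and the preceding run of $a$ ends with $x=0$. By (a), the interval between these two times has length greater than $\theta/(4g)$. For a fixed $a$ these intervals are disjoint, so $a$ has at most $4gn/\theta$ later runs.

By (b) and $\beta\ge1/2$, each later run satisfies $gn_l^\beta\le6\Lambda n_l^{2\beta-1}\le6\Lambda n^{2\beta-1}$. So the later runs of all actions together contribute at most
$$24m\Lambda n^{2\beta}/\theta\le\tfrac\eta2n^\beta .$$
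Finally, $\gamma(m^b+\eta/2)\le1-\eta/2$. ∎

**Lemma 3.** *If $C_1$ is large enough, then for every admissible $T$, $H(T)$ holds from a time $k_T\le C\ell N$.*

*Proof.* We induct over $T=1,2,4,\dots$. The argument uses only the first inequality of Lemma 2(b), together with Lemma 2(c). For $T\ge2$ the induction hypothesis provides these after time $k_0=k_{T/2}$. For $T=1$ they hold with $k_0=0$, by (6) and $\gamma\le1-\eta$.

*Upper estimate.* Let $M_i$ be the largest positive part of $e(i',j']/(j'-i')^\beta$ over all states and all intervals with $i'\ge i$ and length at most $T$. A run of length $n_l$ that starts at or after $i>k_0$ contributes at most $(\gamma M_{i-1}+2\sigma)n_l^\beta$. Summing over runs gives
$$M_i\le(1-\eta/2)M_{i-1}+2\sigma/\gamma .$$
By (8) and $(*)$, $M_i\le C\sigma/\eta$ for $i\ge k_0+C\ell^2$.

*Comparing averages.* For $i<j<t$, put $n=j-i$, $n'=t-j$ and
$$\Delta f(i,j,t)=\frac{f(i,t]}{t-i}-\frac{f(j,t]}{t-j}=\frac{f(i,j]-(n/n')f(j,t]}{n+n'} .$$
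For fixed $t$, this is additive over a splitting of $(i,j]$. It vanishes on constant sequences. Let $M_i'$ be the largest positive part of $n'\Delta e/n^\beta$ over all states and all triples that start at or after $i$ and have $n\le\min\{T,n'\}$.

Take such a triple with $i>k_0$, and suppose first that $(i,j]$ is a run of $a$. Then $\phi_j=0$, so (7) gives $e(j,t]\ge y(j,t]$. Combining this with Lemma 2(b),
$$n'\Delta e\le n'\Delta y+\sigma n^\beta,\qquad\Delta y=\gamma P\Delta e(i-1,j-1,t-1)+\Delta\epsilon .$$
Also $n'|\Delta\epsilon|\le\sigma(\sqrt n+n/\sqrt{n'})\le2\sigma n^\beta$. Hence
$$\Delta e\le(\gamma M'_{i-1}+3\sigma)\,n^\beta/n' .$$
For a general triple, sum this over the runs of $(i,j]$, each of which ends at distance at least $n'$ from $t$. Lemma 2(c) gives $M_i'\le(1-\eta/2)M'_{i-1}+3\sigma/\gamma$. By (8), $M_i'\le CBT$ for all $i$. So $(*)$ gives $M'_i\le C\sigma/\eta$ for $i\ge k_0+C\ell^2$.

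*Lower estimate.* Fix $t\ge k_0+C\ell^2+2N$, and write $A(r)=e(t-r,t]/r$. For $r\le N$, split $(t-2r,t-r]$ into $\lceil r/T\rceil$ pieces of length at most $\min\{r,T\}$. The bound on $M'$ gives
$$A(2r)-A(r)\le\frac{C\sigma}\eta\min\{r,T\}^{-b}.$$
Given $n\le T$, apply this to $r=n,2n,4n,\dots$ until the length first lies in $[N,2N]$. There are at most $C\ell$ steps, and each costs at most $C\sigma n^{-b}/\eta$. By (9), the final average is at least $-C\sigma N^{-1/2}\ge-C\sigma n^{-b}$. Thus
$$e(t-n,t]\ge-\frac{C\ell\sigma}{\eta}\,n^\beta .$$

The constants in the upper and lower estimates do not depend on $T$ or $C_1$. Choosing $C_1$ larger than both proves $H(T)$. Each induction step delays the starting time by at most $C\ell^2+2N\le CN$, and there are at most $C\ell$ steps. ∎

*Proof of Theorem 2.* With $C_1$ fixed, $\Lambda\le C\ell^2\sigma$. Call a time *late* if it exceeds a sufficiently large multiple of $\ell N$.

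**Part 1.** At late times, $H(1)$ gives $|z_k|\le3\Lambda$. By (6), every greedy action then has
$$g\le3\Lambda.\tag{11}$$
With (1), this proves the first claim.

For the second claim, suppose $(1-\alpha)\theta\ge24\Lambda$. Then $1/(1-\alpha)\le N$, and all late thresholds are at least $\theta/2$. For any action with $g\le3\Lambda$, (6) gives $x_k\le6\Lambda+\phi_{k-1}$. This is at most $CB$ by (8), and also at most $6\Lambda+\alpha x_{k-1}$. Since $6\Lambda/(1-\alpha)\le\theta/4$, after $C\ell N$ further steps we have $x_k\le\theta/2$, and the action is never clipped again.

Let $n=\lceil\ell/(1-\alpha)\rceil$, and put
$$w=\sum_{h<n}\alpha^h\ge\frac1{2(1-\alpha)},\qquad E_j=\sum_{h<n}\alpha^he_{j-h}.$$
The sum $\sum_{h<n}\alpha^h\epsilon_{j-h}$ is a convex combination of sums $\epsilon(j-r,j]$ whose mean length is $w$. By Jensen's inequality, its absolute value is at most $\sigma\sqrt w$.

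For the actions with $g\le3\Lambda$, unroll $x_j=z_j+g+\alpha x_{j-1}$ for $n$ steps. Since $\alpha^nx_{j-n}\le e^{-\ell}\theta\le\sigma$, we obtain
$$|E_j-\gamma PE_{j-1}+gw-x_j|\le2\sigma\sqrt w.\tag{12}$$
Use a greedy action to bound $E_j$ above and an optimal action to bound it below. This gives $\|E_j\|_\infty\le\gamma\|E_{j-1}\|_\infty+2\sigma\sqrt w$. By $(*)$, $\|E_j\|_\infty\le C\sigma\sqrt w$ at late times.

Substituting into (12), every greedy action has $g\le C\sigma/\sqrt w\le C\sigma\sqrt{1-\alpha}$. The claim follows from (1).

**Part 2.** Times that are not late contribute at most $CB\ell N/K\le C\ell\sigma\rho$ to the average. By the argument just given, we may assume $(1-\alpha)\theta<24\Lambda$. Let $T$ be the largest admissible value.

*How often an action is greedy.* Fix a pair with $0<g\le3\Lambda$. Put $\tau=\min\{T,\theta/(4g)\}$ and $\nu=(6\Lambda/g)^{1/b}\ge1$. Cut the late times into at most $2K/\tau$ blocks of at most $\lceil\tau\rceil$ consecutive times.

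Suppose the action is greedy at times $i<j$ in one block. Then $T\ge2$, and $(i,j]$ is a run by Lemma 2(a). Lemma 2(b) gives $j-i\le\nu$. So the action is greedy at no more than $2\nu$ times in each block.

Let $\chi_k^u(s)$ be the indicator that $k$ is late and $u<g_{\pi_k}(s)\le2u$. Summing over the $m$ actions, at every state
$$\frac1K\sum_k\chi_k^u\le F(u):=C\Big(\frac\Lambda u\Big)^{1/b}\Big(\frac1T+\frac u\theta\Big).$$

*Propagation to the loss.* Every $P_{\pi_k}$ is entrywise at most the matrix $\sum_aP(\cdot\mid\cdot,a)$. This matrix does not depend on $k$, and its rows sum to $m$. Therefore
$$\frac1K\sum_k\gamma^hP_{\pi_k}^h\chi_k^u\le\gamma^h\min\{1,m^hF(u)\}\le\min\{\gamma^h,F(u)^p\},$$
where we used $p\le1$ and $\gamma m^p\le1$. The sum of the right side over $h$ is at most $C\ell F(u)^p+C\rho$.

Let $u_0=\Lambda T^{-b}$. By (11), at late times $g_{\pi_k}\le u_0+\sum_u2u\chi_k^u$, where $u$ runs over the at most $C\ell$ values $u_0,2u_0,4u_0,\dots$ below $3\Lambda$. For these $u$,
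$$uF(u)^p\le Cu\Big(\frac{u_0}u\Big)^{p/b}+C\Lambda\Big(\frac\Lambda\theta\Big)^p\Big(\frac u\Lambda\Big)^{1+p-p/b}\le Cu_0+C\Lambda\Big(\frac\Lambda\theta\Big)^p,$$
because $1\le p/b\le1+p$. By (1), the late times contribute at most
$$C\ell^2\Lambda\big(T^{-b}+(\Lambda/\theta)^p\big).\tag{13}$$

*The size of $T$.* The value $2T$ violates one of the conditions in (10).

If it violates the second, then $T^{-b}\le C(\ell^3\rho)^{b/\beta}\le C\ell^3\rho^p$, since $p\le b/\beta\le1$.

If it violates the first, then $T^{-b}\le C\ell(1-\alpha)^b$. For $b=1/2$ this is $C\ell\sqrt{1-\alpha}$. For $b<1/2$ we have $b\ge p-1/\ell$. Then $1-\alpha\le C\ell^2\rho$ and $\rho^{-1/\ell}\le e$ give $T^{-b}\le C\ell^2\rho^p$.

In every case, (13) is at most $C\ell^7\sigma(\sqrt{1-\alpha}+\rho^p)$. ∎

## A.3 Proof of Corollary 1

**Upper bounds.** By (8), $\|e_k\|_\infty\le CB$ at all times. Cut the $K$ iterations into blocks of length between $\rho^{-9}$ and $3\rho^{-9}$. By Azuma's inequality and a union bound, the errors in a given block are $\sigma'$-cancelling with $\sigma'=C\sigma\sqrt{\ln(1/\rho)}$, except with probability $\rho^3$.

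Apply Theorem 2 to each block, with $\sigma'$ and $CB$ in place of $\sigma$ and $B$. The exceptional event and the initial times of the block add at most $C\sigma\rho$ to the expected average loss. Part 1 gives both entries for $\lambda<1$ and the entry $\mathcal L_K^\infty$ for $\lambda>1$. Part 2 gives the remaining entry.

**Lower bounds from resets.** Let $\lambda>1$. If $\gamma m>1$, apply Theorem 1 with $d=\lceil\log_m(1/\rho)\rceil$. Then $\gamma^d\ge\gamma\rho^p$, so $\mathcal L_K\ge\sigma\rho^p/(Cd^3)$. If $\gamma m\le1$, then $p=1$, and $d=1$ gives $\mathcal L_K\ge\sigma\rho/C$.

For the $\ell_\infty$ loss, take $\lceil1/\rho\rceil$ disjoint independent copies of $\mathcal M_1$. At each time $k\ge C_0\rho^{-7}$, with probability at least $1/C$ one of them has loss $\gamma\sigma/8$. Hence $\mathcal L_K^\infty\ge\sigma/C$.

**Lower bound from finite memory.** It remains to show $\mathcal L_K\ge\sigma\rho^{\lambda/2}/C$ for $\lambda<2$. Use a single leaf and the absorbing state, with $\delta=\sigma\sqrt{1-\alpha}/4$. Let $\epsilon_k=\xi_k\,\mathbb I[|D_{k-1}|\le\theta/4]$, where the $\xi_k$ are independent and uniform on $\{\pm\sigma\}$.

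For small $\rho$ we have $\delta/(1-\alpha)\le\theta/8$. By induction as in Lemma 1, $|D_k|\le\theta/2$, nothing is clipped, and
$$D_k=\sum_{t=1}^k\alpha^{k-t}(\epsilon_t-\delta).$$
Azuma's inequality gives $\Pr[|D_j|>\theta/4]\le2e^{-\rho^{\lambda-2}/128}$ for every $j$. So replacing $\epsilon$ by $\xi$ in this sum changes it by $o(\sigma)$ in $L^1$, uniformly in $k$.

For $k\ge1/(1-\alpha)$, the symmetric variable $Z=\sum_t\alpha^{k-t}\xi_t$ satisfies $\mathbb EZ^2\ge0.43\,\sigma^2/(1-\alpha)$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $Z\ge0.3\,\sigma/\sqrt{1-\alpha}$ with probability at least $3/32$.

The drift subtracts at most $0.25\,\sigma/\sqrt{1-\alpha}$. Hence $\Pr[D_k>0]\ge1/12$ for small $\rho$, and the expected loss at time $k$ is at least $\delta/12$. Since $\mathcal L_K^\infty\ge\mathcal L_K$, all the entries follow. ∎
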